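# A Short Proof of the Three-Way Trade-off for DP-Fast MH, with Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference on large, sensitive datasets calls for samplers that are private, cheap per step, and quick to converge. Zhang and Zhang (2023) relate these three goals through a spectral gap bound for their algorithm, DP-Fast MH. In this paper, we derive a stronger bound from one explicit Hellinger affinity and one application of the Cauchy–Schwarz inequality, using no earlier result on minibatch or noisy Metropolis-Hastings. The published theorem is false as printed and needs two corrections: the choice between a minibatch and the full data must not reuse the sampled batch size, and the full-batch noise must be accounted for. We prove the corrected theorem, recover the published constant in the intended minibatch regime, and justify each correction by a counterexample. We also give short proofs of exactness and, after a further repair, of privacy.

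## 1. Introduction

Bayesian posteriors are routinely sampled with the Metropolis-Hastings (MH) algorithm, which reads every record at every step. This is expensive when the records are many and risky when they are confidential. Minibatching addresses the first problem, and *differential privacy* (DP) addresses the second. Both perturb the accept/reject decision and slow the chain.

DP-Fast MH (Zhang and Zhang, 2023) combines a Poisson minibatch with Gaussian noise. We take its main theorem to be the trade-off among privacy, batch size and convergence rate, Theorem 4 of that paper. In notation recalled below, it asserts that the spectral gaps $\bar\gamma$ of DP-Fast MH and $\gamma$ of standard MH satisfy

$$\bar\gamma\ge\kappa\gamma,\tag{1}$$

where

$$\kappa=\left(1-\Phi\left(\frac{216K^2\max_ic_i^2\,\log\frac{2.5K\max_ic_i}{\delta C}\,\log^2\left(1+\frac{CA}{\lambda}\right)}{\epsilon^2C^2}\right)\right)\exp\left(-\frac{C^2A^2}{\lambda}-2\sqrt{\frac{C^2A^2}{\lambda}\log2}\right).$$

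The published argument passes through an intermediate chain and imports one theorem for each source of randomness.

In this work, we treat the minibatch and the noise as a single random variable. It has one density $P$ for a move and another density $Q$ for the reverse move. By Cauchy–Schwarz, the acceptance probability is at least $\frac12(\int\sqrt{PQ})^2$ times that of standard MH, and this integral has a closed form.

We do not prove (1) for the printed pseudocode and all parameters, because that statement is false. Our contributions are the following.

- We bound the spectral gap, for all parameters, of the mixture kernel that Zhang and Zhang analyze in their appendices (Theorem 4). The bound implies (1) when minibatch steps carry at least as much noise as full-batch steps, which is the situation they describe. The whole proof, including reversibility, is in Appendices A, C and D.
- We show that the corrections are needed (Proposition 1). In particular, no exact private sampler of any design satisfies (1) for all parameters.
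- We repair and prove the privacy guarantee, with the published noise levels (Theorem 2). The convergence proof does not depend on this part.

## 2. Related Work

**Exact Minibatch MH.** Zhang, Cooper and De Sa (2020) introduced TunaMH, and their Theorem 2 supplies the second factor of $\kappa$. The simplest analysis of TunaMH we know, and the work closest to ours, is by Yuan and Wang (2024). They bound the acceptance probability through the total variation distance between the forward and reverse auxiliary laws, and then pass to Kullback–Leibler divergence. We share their view of the minibatch as an auxiliary variable. Working with the affinity removes both the conversion between divergences and the need for a separate theorem about the noise.

**Randomized Acceptance.** The Gaussian penalty is due to Ceperley and Dewing (1999). Nicholls, Fox and Muir Watt (2012) wrote it as a likelihood ratio and proved detailed balance for all such ratios. Our reversibility argument is theirs. Our Cauchy–Schwarz step is a weighted form of Le Cam's inequality $\int\min(P,Q)\ge\frac12(\int\sqrt{PQ})^2$ (see Tsybakov, 2009, Chapter 2).

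**DP Metropolis-Hastings.** Yıldırım and Ermiş (2019) used the penalty for privacy, and the first factor of $\kappa$ comes from their work. Heikkilä et al. (2019) obtained privacy from the acceptance test of Barker (1965). Foulds et al. (2016, Theorem C.1) already treated rejections as a privacy cost of the Metropolis rule.

## 3. Preliminaries

### 3.1 Metropolis-Hastings

The target is $\pi(\theta)\propto\exp(-\sum_{i=1}^NU_i(\theta))$, where $U_i$ depends on the data only through record $i$. The proposal density is $q$. For a pair $\theta,\theta'$, write

$$J=\pi(\theta)q(\theta'|\theta),\qquad J'=\pi(\theta')q(\theta|\theta').$$

If a chain accepts this proposal with probability $a(\theta,\theta')$, we call $Ja$ its *flow*. A symmetric flow makes the chain $\pi$-reversible. Its spectral gap, which on a finite space is one minus the second largest eigenvalue, is then

$$\inf_{\operatorname{Var}_\pi f=1}\ \frac12\iint\big(f(\theta)-f(\theta')\big)^2\,Ja\;d\theta\,d\theta'.\tag{2}$$

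Given a ratio $r$, the *Metropolis rule* accepts with probability $\min(1,r)$, and the *Barker rule* with the smaller probability $r/(1+r)$. Standard MH applies the Metropolis rule to $J'/J$, so its flow is $\min(J,J')$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 3.2 Differential Privacy

**Definition 1** (Dwork et al., 2006). A randomized map $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all datasets $D,D'$ differing in one record.

**Theorem 1** (Gaussian Mechanism; Dwork and Roth, 2014). *Let $\epsilon,\delta\in(0,1)$. If changing one record moves a real statistic by at most $\Delta$, then adding centered Gaussian noise of standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ makes it $(\epsilon,\delta)$-DP.*

We use Theorem 1 only for the privacy of full-batch steps.

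## 4. DP-Fast MH as a Likelihood Ratio

The two assumptions are those of Zhang and Zhang.

**Assumption 1.** There are constants $c_i>0$ with sum $C$ and a symmetric function $M\ge0$ such that $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$.

**Assumption 2.** $M(\theta,\theta')\le A$ for all $\theta,\theta'$.

Fix $\lambda>0$, a batch threshold $K$, and privacy parameters $\epsilon,\delta$. Let $p=\max_ic_i/C$. For a pair $\theta,\theta'$, put $\Lambda=\lambda+CM$, $d_i=U_i(\theta)-U_i(\theta')$, and

$$\alpha_i=\frac{\lambda c_i}{C}+\frac{c_iM-d_i}{2},\qquad\beta_i=\frac{\lambda c_i}{C}+\frac{c_iM+d_i}{2}.$$

Reversing the move exchanges $\alpha_i$ and $\beta_i$. By the definition and Assumption 1,

$$\beta_i-\alpha_i=d_i,\qquad\lambda c_i/C\le\alpha_i,\beta_i\le\Lambda c_i/C.\tag{3}$$

Index the minibatch branch by $k=1$ and the full-batch branch by $k=2$. The published noise scales are $\sigma_k=\sqrt{2\log(1.25/\delta_k)}/\epsilon_k$, with

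$$\epsilon_1=\frac{\epsilon}{6Kp},\quad\delta_1=\frac{\delta}{2Kp},\quad\Delta_1=2\log\frac\Lambda\lambda;\qquad\epsilon_2=\epsilon,\quad\delta_2=\delta,\quad\Delta_2=2pCM.$$

We allow any parameters for which these scales are defined, and any symmetric function $w(\theta,\theta')\in[0,1]$.

> **Algorithm 1** (one iteration from $\theta$)
>
> 1. Propose $\theta'\sim q(\cdot|\theta)$. Set $k=1$ with probability $w(\theta,\theta')$, and $k=2$ otherwise.
> 2. If $k=1$, draw $B\sim\mathrm{Poisson}(\Lambda)$ and then $B$ independent indices with probabilities $c_i/C$. Keep each draw of $i$ with probability $C\alpha_i/(c_i\Lambda)$. With $n_i$ copies of $i$ kept, set $\ell=\sum_in_i\log(\beta_i/\alpha_i)$.
> 3. If $k=2$, set $\ell=\sum_id_i$.
> 4. If $\Delta_k\le\epsilon_k$, set $s=0$ (a *free* step). Otherwise set $s=\sigma_k\Delta_k$.
> 5. Draw $Z\sim\mathcal N(0,1)$ and apply the Metropolis rule to $r=e^{\ell+sZ-s^2/2}\,q(\theta|\theta')/q(\theta'|\theta)$.
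>
> The *Barker variant* uses the Barker rule in free steps.

Step 2 is TunaMH, since $\log(\beta_i/\alpha_i)=2\operatorname{artanh}\frac{Cd_i}{c_i(2\lambda+CM)}$.

**Choice of Branch.** With $w=\Pr[\mathrm{Poisson}(\Lambda)<K]$, Algorithm 1 is the mixture of kernels analyzed in Appendices C and D of Zhang and Zhang. Their pseudocode instead draws a single $B$, takes the minibatch branch if $B<K$, and reuses $B$ in step 2. We call this the *shared-draw version*. Its batch size is no longer Poisson, which destroys exactness. Another admissible choice is $w=\mathbf 1\{\Lambda\le K\}$. Switching on the expected batch size in this way was suggested by Zhang et al. (2020) and is used by Prado et al. (2024).

**Free Steps.** The published pseudocode subtracts $\sigma_k^2\Delta_k^2/2$ even when no noise is added, while the published proofs do not. We follow the proofs throughout, also for the shared-draw version.

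The following lemma contains all that the convergence analysis needs to know about $r$. It is proved in Appendix A.

**Lemma 1.** *Fix a pair with $J,J'>0$ and a branch $k$. There are positive probability densities $P,Q$ such that the move $\theta\to\theta'$ uses the ratio $J'Q/(JP)$ at a point drawn from $P$, and the reverse move uses $JP/(J'Q)$ at a point drawn from $Q$. Moreover,*

$$\Big(\int\sqrt{PQ}\Big)^2\ge e^{-(s^2+v_k)/4},\qquad v_1=C^2M^2/\lambda,\quad v_2=0.$$

## 5. Theoretical Analysis on Privacy and Convergence

### 5.1 Privacy Analysis

Under the Metropolis rule, a rejection can be impossible on one dataset and likely on its neighbor, so free steps leak. The Barker rule protects both outcomes. We also require $\epsilon_1,\delta_1\le1$, the range in which the published calibration by Theorem 1 applies.

**Theorem 2** (Privacy). *Suppose that $c_i,M,q,w,\lambda,K$ do not depend on the data and that Assumption 1 holds for every dataset. Let $\epsilon,\delta\in(0,1)$ and $\epsilon_1,\delta_1\le1$, and let $w=0$ whenever $\Lambda>K$. Then each iteration of the Barker variant is $(\epsilon,\delta)$-DP.*

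The proof is in Appendix B. Here $K$ bounds the expected minibatch size, not the realized one.

### 5.2 Convergence Analysis

The next two theorems hold for every symmetric $w$, both for Algorithm 1 and for its Barker variant. They are proved in Appendices C and D.

**Theorem 3** (Asymptotic Convergence). *Under Assumption 1, the chain is reversible with stationary distribution $\pi$.*

Assumption 2 bounds the two noise levels and $v_1$, respectively, by

$$S_1=2\sigma_1\log(1+CA/\lambda),\qquad S_2=2\sigma_2pCA,\qquad V=C^2A^2/\lambda.$$

**Theorem 4** (Convergence Rate). *Under Assumptions 1 and 2,*

$$\bar\gamma\ \ge\ \frac12\exp\Big(-\frac14\max\{S_1^2+V,\ S_2^2\}\Big)\,\gamma,\tag{4}$$

*and $S_2^2$ may be omitted if $w\equiv1$. The published bound (1) follows if $w\equiv1$ or if $S_2^2\le2S_1^2+4V$, and in particular if $S_2\le S_1$.*

The trade-off can be read from the exponent. The term $V$ is the cost of small batches, and $S_1^2,S_2^2$ are the costs of privacy in the two branches. For large noise, (4) decays exponentially in $S_1^2$, whereas $\kappa$ decays exponentially in $S_1^4$.

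The condition $S_2\le S_1$ is mild when minibatches are actually used. Since $\log(1+x)\ge x/(1+x)$,

$$\frac{S_2}{S_1}\le\frac{\lambda+CA}{6K}\sqrt{\frac{\log(1.25/\delta)}{\log(2.5Kp/\delta)}}.$$

If $\delta\le(Kp)^2$, the square root is at most $\sqrt2$. Hence

$$\lambda+CA\le4K\ \text{ and }\ \delta\le(Kp)^2\quad\Longrightarrow\quad S_2\le S_1.\tag{5}$$

With $A=\sup M$, the first condition holds whenever every pair has $\Pr[B<K]\ge1/4$, because $\Lambda\Pr[B<K]=\mathbb E[B\mathbf 1\{B\le K\}]\le K$.

## 6. Counterexamples

The examples behind the next result are given in Appendix E.

**Proposition 1.** *Let $\epsilon=1/2$ and $\delta=10^{-5}$. Each of the following occurs under Assumptions 1 and 2.*

*(a) With fixed parameters satisfying $S_2\le S_1$, the shared-draw version fails to preserve $\pi$, and $\bar\gamma/\gamma$ is arbitrarily small.*

*(b) Bound (1) fails both for the shared-draw version and for Algorithm 1 with $w=\Pr[\mathrm{Poisson}(\Lambda)<K]$.*

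*(c) With the Metropolis rule in free steps, neither of these two algorithms is $(\epsilon,\delta)$-DP.*

*(d) No sampler that preserves $\pi$ and satisfies (1) on every dataset is $(\epsilon,\delta)$-DP per iteration.*

Part (a) explains why the branch is chosen independently of $B$, part (b) why $S_2$ appears in Theorem 4, and part (c) why Theorem 2 uses the Barker rule. Part (d) shows that no redesign of the algorithm can make all three published theorems true without a restriction on the parameters.

## 7. Conclusions and Future Work

The convergence cost of DP-Fast MH is controlled by the affinity between the randomness of a move and that of its reverse. The affinity factors over the Poisson counts and the Gaussian noise, so one calculation covers both. We have not optimized the constant $1/4$ in (4). The calculation for Proposition 1(b) shows that the coefficient of $S_2^2$ cannot be lowered below $1/8$.

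## Appendix A. Proof of Lemma 1

Let $k=1$. By Poisson thinning, the counts $n_i$ are independent Poisson variables, with means $\alpha_i$ in the forward move and $\beta_i$ in the reverse move. Both moves use the same $s$, since $M$ is symmetric. Put $z=Z-s/2$ in the forward move and $z=s/2-Z$ in the reverse move. The two densities of $(n,z)$ are

$$P=\varphi(z+s/2)\prod_i\frac{e^{-\alpha_i}\alpha_i^{n_i}}{n_i!},\qquad Q=\varphi(z-s/2)\prod_i\frac{e^{-\beta_i}\beta_i^{n_i}}{n_i!}.$$

Since $\pi(\theta')/\pi(\theta)=\prod_ie^{\beta_i-\alpha_i}$,

$$\frac{J'Q}{JP}=\frac{q(\theta|\theta')}{q(\theta'|\theta)}\,e^{sz}\prod_i\Big(\frac{\beta_i}{\alpha_i}\Big)^{n_i}.$$

This is the forward ratio $r$, and its reciprocal is the reverse ratio.

The affinity factors over the coordinates:

$$\int\sqrt{PQ}=e^{-s^2/8}\prod_ie^{-(\alpha_i+\beta_i)/2+\sqrt{\alpha_i\beta_i}}=\exp\Big(-\frac{s^2}8-\frac12\sum_i\big(\sqrt{\beta_i}-\sqrt{\alpha_i}\big)^2\Big).$$

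By (3),

$$\sum_i\big(\sqrt{\beta_i}-\sqrt{\alpha_i}\big)^2=\sum_i\frac{d_i^2}{(\sqrt{\alpha_i}+\sqrt{\beta_i})^2}\le\sum_i\frac{c_i^2M^2}{4\lambda c_i/C}=\frac{v_1}4.$$

For $k=2$, take $P=\varphi(z+s/2)$ and $Q=\varphi(z-s/2)$. Then $J'Q/(JP)=e^{sz}J'/J=r$ and $\int\sqrt{PQ}=e^{-s^2/8}$. ∎

## Appendix B. Proof of Theorem 2

Like Zhang and Zhang, and Bun et al. (2015) before them, we average a group privacy bound over the number of copies of the changed record.

The law of $(\theta',k)$ does not depend on the data, so we condition on this pair. We may assume $q(\theta|\theta')>0$, as otherwise the move is always rejected. Fix one outcome, accept or reject, and let $f(y)$ be its probability given $\ell=y$. In a free step, the Barker rule makes $\log f$ a 1-Lipschitz function.

**Full batch.** One record changes $\ell$ by at most $\Delta_2$. A free step has $\Delta_2\le\epsilon$, so it is $(\epsilon,0)$-DP. Any other step post-processes the mechanism of Theorem 1.

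**Minibatch, one copy.** We claim that

$$f(y)\le e^{\epsilon_1}f(y')+\delta_1/2\qquad\text{whenever }|y-y'|\le\Delta_1/2.\tag{6}$$

In a free step this follows from $\Delta_1\le\epsilon_1$. Otherwise $s=t\Delta_1/\epsilon_1$, where $t^2=2\log(1.25/\delta_1)>1/4$. The log-likelihood ratio of $\mathcal N(y,s^2)$ to $\mathcal N(y',s^2)$, under the former, is distributed as $\mu Z+\mu^2/2$ with $\mu=|y-y'|/s\le\epsilon_1/(2t)$. When $Z\le t$, it is at most $\epsilon_1/2+\epsilon_1^2/2\le\epsilon_1$. Also $\Pr[Z>t]\le\frac12e^{-t^2/2}\le\delta_1/2$. This proves (6).

**Minibatch, all copies.** Let $\eta=\delta_1/(2(e^{\epsilon_1}-1))$ and $F=f+\eta$. Then (6) reads $F(y)\le e^{\epsilon_1}F(y')$.

Suppose $D,D'$ differ in record $j$, and write $\ell=Y+n_j\log(\beta_j/\alpha_j)$. The sum $Y$ is independent of $n_j$ and has the same law on both datasets. By (3), $|\log(\beta_j/\alpha_j)|\le\Delta_1/2$, so

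$$e^{-\epsilon_1n_j}F(Y)\le F(\ell)\le e^{\epsilon_1n_j}F(Y).$$

The count $n_j$ is Poisson with mean at most $p\Lambda\le pK$. With $u=Kp(e^{\epsilon_1}-1)$, we get $\mathbb Ee^{\epsilon_1n_j}\le e^u$ and, by Jensen's inequality, $\mathbb Ee^{-\epsilon_1n_j}\ge e^{-u}$. Hence $\mathbb E_DF(\ell)\le e^{2u}\mathbb E_{D'}F(\ell)$, that is,

$$\mathbb E_Df(\ell)\le e^{2u}\,\mathbb E_{D'}f(\ell)+(e^{2u}-1)\eta.$$

Since $e^x-1\le2x$ on $[0,1]$, we have $2u\le4Kp\epsilon_1\le\epsilon$ and $(e^{2u}-1)\eta\le4u\eta=\delta$. ∎

## Appendix C. Proof of Theorem 3

If $JJ'=0$, the flow vanishes in both directions. Otherwise let $a_k$ be the acceptance probability in branch $k$. By Lemma 1,

$$Ja_k=\int\min(JP,J'Q)\qquad\text{or}\qquad Ja_k=\int\frac{JP\cdot J'Q}{JP+J'Q},\tag{7}$$

for the Metropolis and Barker rules respectively. The reverse move uses the same rule and exchanges $JP$ with $J'Q$, so it has the same flow. As $w$ is symmetric, so is the total flow $wJa_1+(1-w)Ja_2$. ∎

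## Appendix D. Proof of Theorem 4

Let $J,J'>0$. The first integral in (7) is at least the second. By Cauchy–Schwarz and Lemma 1,

$$Ja_k\ \ge\ \int\frac{JP\cdot J'Q}{JP+J'Q}\ \ge\ \frac{JJ'\big(\int\sqrt{PQ}\big)^2}{J+J'}\ \ge\ \frac12e^{-(s^2+v_k)/4}\min(J,J').$$

Here $s^2+v_k$ is at most $S_1^2+V$ for $k=1$ and at most $S_2^2$ for $k=2$, and $\min(J,J')$ is the flow of standard MH. Averaging over the branch and substituting in (2) gives (4). If $w\equiv1$, only $k=1$ occurs.

It remains to compare (4) with $\kappa$. For $x\ge0$,

$$1-\Phi(x)=\varphi(x)\int_0^\infty e^{-xt-t^2/2}\,dt\le\sqrt{\pi/2}\,\varphi(x)\le\tfrac32\varphi(x).$$

Thus $\log(1-\Phi)$ has derivative at most $-2/3$, and $1-\Phi(x)\le\frac12e^{-2x/3}$. Since

$$S_1^2=288K^2p^2\log(2.5Kp/\delta)\log^2(1+CA/\lambda)/\epsilon^2,$$

the argument of $\Phi$ in $\kappa$ is $\frac34S_1^2$. Therefore $\kappa\le\frac12\exp(-\frac14(2S_1^2+4V))$, which is at most the constant in (4) under either stated condition. ∎

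## Appendix E. Proof of Proposition 1

**(a)** Let $\Theta=\{-2n,\dots,2n\}$. Propose each neighbor with probability $1/2$, staying put when that neighbor is missing. Take $N=30$, $c_i=1/30$, $U_i(\theta)=(\theta\bmod2)/30$, and $\lambda=K=1$. Set $M=1$ on edges whose endpoint nearer to $0$ is even, and $M=2$ on all other pairs.

With $A=2$, (5) gives $S_2\le S_1$. Every step is free, since $\Delta_1\le2\log3<2.5=\epsilon_1$ and $\Delta_2\le4/30<\epsilon$.

In the shared-draw version, $B<K$ means an empty batch, and the move is then always accepted. So moves from odd to even states are always accepted, and moves from even to odd states are accepted with probability

$$b_M=e^{-1}+(1-e^{-1})e^{-1-M},\qquad b_1>b_2.$$

The stationary law $\nu$ of this birth–death chain satisfies $\nu(\pm2j)=(b_1/b_2)^j\nu(0)$, whereas $\pi(\pm2j)=\pi(0)$. Thus $\nu\ne\pi$. Testing (2), with $\nu$ in place of $\pi$, on a multiple of the sign function gives

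$$\bar\gamma\le\frac{\nu(0)}{1-\nu(0)}\le(b_2/b_1)^n.$$

For standard MH, each edge has flow at least $1/(2e(4n+1))$. Also $\operatorname{Var}_\pi f\le(\max f-\min f)^2\le4n\sum_\theta(f(\theta+1)-f(\theta))^2$. So $\gamma\ge1/(8en(4n+1))$, and $\bar\gamma/\gamma\to0$ as $n\to\infty$.

In the remaining examples, $\Theta=\{0,1\}$, $K$ is any fixed positive integer, and $\lambda\to\infty$. Then $\Pr[B<K]\to0$ and $\kappa\to1/2$.

**(b)** Take $q\equiv1/2$, $N=2$, $c_i=1/2$, $M\equiv A=1$, and $U_1(\theta)=-U_2(\theta)=\theta/2$. The target is uniform and $\gamma=1$. Since $\Delta_2=1>\epsilon$, full-batch steps have $s^2=S_2^2=8\log125000$. The gap $\bar\gamma$ is the average of the acceptance probabilities of $0\to1$ and $1\to0$. Using $\min(1,r)\le\sqrt r$,

$$\bar\gamma\le\Pr[B<K]+e^{-S_2^2/8}\longrightarrow8\cdot10^{-6}<\tfrac12.$$

**(c)** Always propose the other state. Take $N=2$, $c_i=1$, $M\equiv A=\epsilon/2$, and $U_1(\theta)=\epsilon\theta/2$. Let $U_2=-U_1$ on $D$ and $U_2=U_1$ on $D'$. Full-batch steps are free, and their ratio from state $0$ is $1$ on $D$ and $e^{-\epsilon}$ on $D'$. The probability of staying at $0$ therefore tends to $0$ on $D$ and to $1-e^{-\epsilon}>\delta$ on $D'$.

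**(d)** Take $q\equiv1/2$, $N=1$, $c_1=1$, and $M\equiv A=3$. Let $U_1(\theta)=3\theta$ on $D$ and $U_1(\theta)=-3\theta$ on $D'$. Choose $\lambda$ so that $\kappa\ge0.4$.

A two-state chain preserving $\pi$ moves from $0$ to $1$ with probability equal to its gap times $\pi(1)$. On $D'$ this probability is $1/2$ for standard MH, so (1) forces it to be at least $0.2$. On $D$, stationarity forces it to be at most $\pi(1)/\pi(0)=e^{-3}$. Since $e^\epsilon e^{-3}+\delta<0.09$, the step is not $(\epsilon,\delta)$-DP. ∎
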